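# Nearly Matching Bounds on the Order of Convergence of First Derivative Algorithms for Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the best order of convergence per evaluation that function values and first derivatives can give at a regular solution of a nonlinear program. Regular means that linear independence, strict complementarity and second order sufficiency hold. Let $d\ge1$ be the number of degrees of freedom at the solution, and let $\tau_r>1$ solve $t^r(t-1)=1$. For $C^3$ data the best order lies between $\tau_d$ and $\tau_{d-1}$. For $C^4$ or analytic data, and large $d$, it lies between $\tau_{d-\lfloor\sqrt{d/\ln d}\rfloor}$ and $\tau_{d-\lceil7\sqrt d\rceil}$.

The upper limits apply to every measurable algorithm, randomized or not, with unlimited memory. They hold almost surely when the objective of any such problem receives a suitable small Gaussian perturbation. The lower values are attained locally by a secant algorithm which makes one evaluation per iteration and can be attached to a globally convergent method.

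## 1. INTRODUCTION

Many algorithms for constrained optimization converge superlinearly without using second derivatives. That of Mayne and Polak [1] combines a quadratic subproblem, an exact penalty function and a correction for the curvature of the constraints. It renews one of the $n$ columns of its Hessian approximation in each iteration, at the price of an extra gradient evaluation. In their conclusion Mayne and Polak ask for a cheaper update and point out, following Powell [2], that only a projection of the Hessian should need to be learned. Behind this lies a question about all such methods: how much progress can one evaluation buy?

For $n$ nonlinear equations, secant methods whose points remain in general position have order at least $\tau_n$ [3,4,5]. Limits on the order are harder to obtain. Brent, Winograd and Wolfe [6] settled the case of one equation by constructing perturbations which vanish at all earlier evaluation points. Woźniakowski [7] and Jankowska [8] studied maximal order in several variables for stationary iterations with fixed memory. Lower bounds of Krylov type [9,10] need a dimension larger than the number of evaluations, and so do not limit the order. Explicit superlinear rates, such as those of [11], are guarantees for particular methods.

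Let $\rho(d,\mathcal C)$ be the best order per evaluation that a method can guarantee near regular solutions with $d\ge1$ degrees of freedom, for data in the class $\mathcal C$. Precise definitions are in §2. We prove that

$$\tau_d\le\rho(d,C^3)\le\tau_{d-1}\tag{1.1}$$

and, for all large $d$,

$$\tau_{d-\lfloor\sqrt{d/\ln d}\rfloor}\le\rho(d,C^4)\le\rho(d,\text{analytic})\le\tau_{d-\lceil7\sqrt d\rceil}.\tag{1.2}$$

For example, $1.184<\rho(10,C^3)<1.198$, however many variables and constraints there are. With $C^3$ data, therefore, memory, randomization, function values and the symmetry of the Hessian are together worth at most one degree of freedom beyond the secant order $\tau_d$. With smoother data they are worth $d^{1/2+o(1)}$ degrees of freedom.

Three difficulties arise. The first is that a method can evaluate where it likes, so no general position can be assumed. Moreover, a perturbation that is invisible to the method must have double zeros, and can move the solution appreciably in only a few directions. We handle this by keeping the solution away from a hyperplane through the latest $d$ points. For (1.2) we use a singular value attached to a space of quadrics.

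The second difficulty is that a function constructed to defeat one run says nothing about randomized methods or typical problems. We therefore fix a Gaussian measure in advance and use the invisible perturbations to translate sets of problems. Almost sure lower bounds under Gaussian measures are known for linear problems [12].

The third difficulty concerns attainment. Secant data are contaminated because the iterates do not lie on the active constraints. We control this through the symmetry of the Hessian and the correction step of [1], which we compute without an extra evaluation. Weighted secant equations [13] and the use of function values to improve curvature estimates [14] are earlier ideas.

The algorithm is described in §2, its order is established in §3, and its global behaviour is treated in §4. The limits that apply to all methods are proved in §5.

## 2. THE ALGORITHM

Consider

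$$\min\{f(x)\mid g(x)\le0,\ h(x)=0\},\qquad x\in R^n,\tag{2.1}$$

with Lagrangian $L=f+\lambda^Tg+\mu^Th$. A Kuhn-Tucker point $x^*$ is *regular* if the gradients of the active constraints are linearly independent, the active inequalities have positive multipliers, and $L_{xx}$ is positive definite on the null space of those gradients. The dimension $d$ of this space is the number of *degrees of freedom*.

An *evaluation* returns the values and gradients of $f,g,h$ at one point. A *method* receives a starting point and, after $k$ evaluations, produces an estimate $\bar x_k$ and the next evaluation point. Both may be arbitrary Borel functions of the starting point, the answers so far and an independent random seed. Arithmetic is exact. If $\bar x_k\to x^*$, the *order* of convergence is

$$\liminf_{k\to\infty}\big|\ln\|\bar x_k-x^*\|\big|^{1/k}.$$

We define $\rho(d,\mathcal C)$ as the supremum of the numbers $t$ for which some method has the following property. For every problem with data in $\mathcal C$ and every regular solution $x^*$ with $d$ degrees of freedom, it converges to $x^*$ with order at least $t$, almost surely, from every starting point close enough to $x^*$.

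The numbers $\tau_r$ decrease from $\tau_0=2$ to $1$. An integer $r$ with $1\le r\le d$ is called *admissible* if

$$\tau_r^{\,J+1-r}<2,\qquad\text{where } J\triangleq r+\tfrac12(d-r)(d-r+1).\tag{2.2}$$

The choice $r=d$ is always admissible. Fix an admissible $r=r(d)$ for each $d\ge1$, and put $r=J=0$ when $d=0$. We assume:

**H1:** The functions $f,g,h$ are $C^3$. If a value $r<d$ is used, they are $C^4$.

The algorithm uses a $J$-periodic sequence of unit vectors $w_k\in R^d$ such that, for every $k$ and every symmetric matrix $E$,

$$Ew_{k-j}=0\ \ (1\le j\le r),\quad w_{k-j}^TEw_{k-j}=0\ \ (r<j\le J)\quad\Longrightarrow\quad E=0.\tag{2.3}$$

Such sequences exist by Proposition A1. For $r=d$ one can cycle through the coordinate vectors. When $d=0$, terms containing $w_k$ are omitted.

The evaluation points will be called $y_k$, and $y_k$ will be placed at a distance of about $\varepsilon_k$ from the solution. Write $s_j=y_{k-j}-y_k$. For a scalar function $\phi$, let $B_k[\phi]$ be the symmetric matrix which minimizes

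$$\|B\|_F^2+\sum_{j=1}^J\frac{\|Bs_j-\nabla\phi(y_{k-j})+\nabla\phi(y_k)\|^2}{\varepsilon_{k-j}^4}+\sum_{j=r+1}^J\frac{(s_j^TBs_j-\gamma_j)^2}{\varepsilon_{k-j}^8},\tag{2.4}$$

where

$$\gamma_j\triangleq6[\phi(y_{k-j})-\phi(y_k)]-[4\nabla\phi(y_k)+2\nabla\phi(y_{k-j})]^Ts_j .$$

If $\phi$ is $C^4$, Taylor's theorem gives $\gamma_j=s_j^T\phi_{xx}(y_k)s_j+O(\|s_j\|^4)$.

For an index set $I$, let $c$ consist of $h$ and the $g^j$, $j\in I$, and let $R=c_x$. Where $R(x)$ has full row rank, let $P(x)$ be the orthogonal projector onto its null space, let $\omega(x)$ minimize $\|\nabla f(x)+R(x)^T\omega\|$, and put

$$T(x)\triangleq\|c(x)\|+\|\nabla f(x)+R(x)^T\omega(x)\|.$$

**Secant Sub-algorithm**

Data: $z\in R^n$.

Step 0: Let $(\bar\lambda,\bar\mu)$ be the least norm minimizer of $\|\nabla_xL(z,\lambda,\mu)\|^2+\sum_j(\lambda^jg^j(z))^2$, as in [15]. Set $I=\{j\mid\bar\lambda^j+g^j(z)>0\}$. Exit unless $R(z)$ has full row rank and $0<T(z)<1/27$.

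Step 1: Let the $d$ columns of $Z$ be an orthonormal basis of the null space of $R(z)$. Set $r=r(d)$, $\tau=\tau_r$ and

$$\eta=T(z)^{1/3},\qquad\theta=1/\ln(1/\eta),\qquad\varepsilon_k=\theta\,\eta^{\tau^k}\quad\text{for all integers }k.$$

For $-J\le k\le0$, set $x_k=z$ and evaluate at $y_k=z+\varepsilon_kZw_k$. Set $k=0$.

Step 2: Exit unless $R(y_k)$ has full row rank, $T(y_k)\le\varepsilon_k/\theta$, $g^j(y_k)\le0$ for $j\notin I$, and $\omega^j(y_k)\ge0$ for $j\in I$.

Step 3: Set $H_k=B_k[f]+\sum_i\omega^i(y_k)B_k[c^i]$ and solve

$$c(y_k)+R(y_k)p=0,\qquad P(y_k)[\nabla f(y_k)+H_kp]=0.\tag{2.5}$$

Exit unless there is exactly one solution. Let $\tilde p$ be the least norm solution of

$$c^i_x(y_k)\tilde p=-\tfrac12p^TB_k[c^i]p\quad\text{for all }i.\tag{2.6}$$

Step 4: Set $x_{k+1}=y_k+p+\tilde p$ and $y_{k+1}=x_{k+1}+\varepsilon_{k+1}P(y_k)Zw_{k+1}$. Exit unless $\|y_{k+1}-y_k\|\le3\varepsilon_k$. Evaluate at $y_{k+1}$, set $k=k+1$ and go to Step 2. □

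No evaluation is made at $x_{k+1}$. The displaced point $y_{k+1}$ serves both as the next iterate and as the source of new curvature information. The schedule satisfies

$$\varepsilon_k\varepsilon_{k-r}=\theta\varepsilon_{k+1}.\tag{2.7}$$

For global convergence we take any base algorithm which generates a sequence $\{z_i\}$ using finitely many evaluations per iteration.

**Main Algorithm**

Step 0: Set $i=1$.

Step 1: Compute $z_i$ by the base algorithm. Stop if it is a Kuhn-Tucker point.

Step 2: Run the secant sub-algorithm from $z_i$. If it exits, set $i=i+1$ and go to Step 1. □

In both algorithms the reported estimate is the latest evaluation point.

## 3. SECANT SUB-ALGORITHM

Let H1 hold, let $x^*$ be regular, and let $z$ be near $x^*$. At $x^*$ the quadratic function in Step 0 is strictly convex and is minimized by the true multipliers. By continuity and strict complementarity, $I$ is the active set at $x^*$. The Kuhn-Tucker equations for this set have a nonsingular Jacobian, so $T(x)$ lies between two positive multiples of $\|x-x^*\|$ near $x^*$.

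Write $R^*=R(x^*)$ and $P=P(x^*)$, let $H^*$ be the Hessian of the Lagrangian at the solution, and put

$$e_j=y_j-x^*,\qquad\kappa_j=\varepsilon_{j-1}/\theta .$$

In this section the constants in $O(\cdot)$ are independent of $k$ and $z$, and $o(1)$ tends to zero as $z\to x^*$, uniformly in $k$. We shall show that, for all $j\ge-J$,

$$\|x_j-x^*\|\le\sqrt\theta\,\varepsilon_j,\qquad\|R^*e_j\|\le\kappa_j\varepsilon_j.\tag{3.1}$$

**Proposition 1**

Let $d\ge1$ and $k\ge0$, and suppose that (3.1) holds for $j\le k$. Put $\kappa=\kappa_{k-J}$, $\delta=\varepsilon_{k-r}$ and $\|a\|_\kappa=\|a\|+\|a-Pa\|/\kappa$. Let $E$ be either $H_k-H^*$ or $B_k[\phi]-\phi_{xx}(y_k)$, where $\phi$ is $f$ or some $c^i$. If $z$ is close enough to $x^*$, then $\|E\|=O(1)$ and

$$|a^TEb|=O(\delta\|a\|_\kappa\|b\|_\kappa)\quad\text{for all }a,b.\tag{3.2}$$

*Proof*

By (2.2), $2\tau^{k-J-1}$ exceeds $\tau^{k-r}$ by at least a fixed positive amount. Since $\theta$ is only logarithmically small, $\kappa^2\le\delta$ when $\eta$ is small. Also $\varepsilon_{k-j}\le\kappa$ for $j\le J$.

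Put $\hat s_j=s_j/\varepsilon_{k-j}$ and $t_j=P\hat s_j$. Choose a matrix $Y=Z+o(1)$ whose columns are an orthonormal basis of the range of $P$. By (3.1),

$$t_j=Y(w_{k-j}+o(1)),\qquad\|\hat s_j-t_j\|=O(\kappa).\tag{3.3}$$

Consider $E=B_k[\phi]-\phi_{xx}(y_k)$. The function (2.4) is $O(1)$ at $B=\phi_{xx}(y_k)$, and hence at its minimizer. Therefore

$$\|E\|=O(1),\qquad\|E\hat s_j\|=O(\varepsilon_{k-j})\ \ (j\le J),\qquad|\hat s_j^TE\hat s_j|=O(\varepsilon_{k-j}^2)\ \ (r<j\le J).$$

In particular $Et_j=O(\kappa)$. By (2.3) the vectors $w_{k-j}$ span $R^d$, so (3.3) and the symmetry of $E$ give

$$\|EP\|=\|PE\|=O(\kappa).\tag{3.4}$$

For $j\le r$ it follows that

$$PEt_j=PE\hat s_j-PE(\hat s_j-t_j)=O(\delta+\kappa^2)=O(\delta).$$

For $r<j\le J$, expanding about $\hat s_j$ gives $t_j^TEt_j=O(\kappa^2)=O(\delta)$.

Condition (2.3) says that each of finitely many linear maps is injective. Small perturbations of these maps have uniformly bounded left inverses. Applying this to $Y^TEY$ yields $\|PEP\|=O(\delta)$.

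Now split $a$ and $b$ into their components in and orthogonal to the range of $P$. The last bound, (3.4) and $\kappa^2\le\delta$ give (3.2). Finally, $H_k-H^*$ is a combination of the matrices just treated, with bounded coefficients, plus a matrix of norm $O(\varepsilon_k)=O(\delta)$. □

**Theorem 1**

Let H1 hold and let $x^*$ be a regular solution with $d$ degrees of freedom. If $z\ne x^*$ is close enough to $x^*$, the sub-algorithm never exits and $\|y_k-x^*\|\le2\varepsilon_k$ for all $k$. Its order per evaluation is therefore at least $\tau_{r(d)}$.

*Proof*

Since $\|z-x^*\|=O(\eta^3)$ and $R^*Z=O(\eta^3)$, (3.1) holds for $j\le0$. If $d=0$, the iteration is Newton's method for $c(x)=0$, and the result follows from its quadratic convergence and (2.7).

Let $d\ge1$ and suppose that (3.1) holds up to $k$. Then $\|e_k\|\le(1+\sqrt\theta)\varepsilon_k$, so the tests in Step 2 are passed when $\theta$ is small.

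Unit vectors $a$ in the null space of $R(y_k)$ satisfy $\|a\|_\kappa=O(1)$. By Proposition 1, $H_k$ is bounded and uniformly positive definite on that space. Hence (2.5) has a unique solution.

Put $e'=e_k+p$. Taylor's theorem, (3.2) and $\|e_k\|_\kappa=O(\varepsilon_k)$ give

$$R(y_k)e'=O(\varepsilon_k^2),\qquad P(y_k)H_ke'=P(y_k)(H_k-H^*)e_k+O(\varepsilon_k^2)=O(\delta\varepsilon_k).$$

Thus $e'=O(\delta\varepsilon_k)$ and $R^*e'=O(\varepsilon_k^2)$. Consequently $\|p\|_\kappa=O(\varepsilon_k)$ and $\tilde p=O(\varepsilon_k^2)$. By (2.7),

$$\|x_{k+1}-x^*\|=O(\delta\varepsilon_k)=O(\theta\varepsilon_{k+1}).$$

For small $\theta$ this is the first half of (3.1).

Next, (2.5), (2.6) and (3.2) give

$$c^i(x_{k+1})=\tfrac12p^T\big(c^i_{xx}(y_k)-B_k[c^i]\big)p+O(\varepsilon_k^3)=O(\delta\varepsilon_k^2)=O(\varepsilon_k\varepsilon_{k+1}).$$

Also $R^*(x_{k+1}-x^*)=c(x_{k+1})+O(\varepsilon_{k+1}^2)$ and $R^*P(y_k)=O(\varepsilon_k)$. Hence

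$$R^*e_{k+1}=O(\varepsilon_k\varepsilon_{k+1})=O(\theta\kappa_{k+1}\varepsilon_{k+1}),$$

which for small $\theta$ is the second half of (3.1). The test in Step 4 is passed because $\|e_k\|+\|e_{k+1}\|\le3\varepsilon_k$. This completes the induction. □

## 4. GLOBAL CONVERGENCE

We add two assumptions.

**H2:** The gradients of the active constraints are linearly independent at every feasible point.

**H3:** The sequence $\{z_i\}$ of the base algorithm has a regular Kuhn-Tucker point as an accumulation point.

Theorem 2 of [1] shows that every accumulation point of a bounded sequence generated by the algorithm of that paper is a Kuhn-Tucker point, provided the gradients of the most violated constraints are everywhere linearly independent. If all Kuhn-Tucker points are regular, that algorithm is therefore a suitable base algorithm whenever its sequence is bounded.

**Theorem 2**

Let H1, H2 and H3 hold. Then the main algorithm either stops at a Kuhn-Tucker point, or eventually makes one evaluation per iteration and converges to a Kuhn-Tucker point $\tilde x$. If $\tilde x$ is regular, with $d$ degrees of freedom, the order is at least $\tau_{r(d)}$, all evaluations being counted.

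*Proof*

Suppose the algorithm does not stop. By H3 and Theorem 1, some run of the sub-algorithm never exits. Only finitely many evaluations precede that run.

By the test in Step 4, its points converge to some $\tilde x$, with $\|y_k-\tilde x\|=O(\varepsilon_k)$. By Step 2, $\tilde x$ is feasible and $c(\tilde x)=0$. By H2, $\omega$ is continuous at $\tilde x$. Step 2 then shows that $\tilde x$ is a Kuhn-Tucker point whose inequality multipliers vanish outside $I$.

If $\tilde x$ is regular, strict complementarity forces $I$ to be its active set. The run therefore uses the correct $d$, and its order is at least $\tau_{r(d)}$. □

## 5. LIMITS ON THE RATE OF CONVERGENCE

Fix any $C^3$ problem with a regular solution $x^*$ having $d\ge1$ degrees of freedom. Choose a basis matrix $Y$ of the null space of $R^*$ with $Y^TH^*Y=I_d$, and a matrix $\Gamma$ with $\Gamma Y=I_d$. We replace the objective by

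$$f(x)+\Phi(\Gamma(x-x^*)),\qquad\Phi:R^d\to R.\tag{5.1}$$

Near $x^*$, the manifold $c=0$ is parametrized by $u=\Gamma(x-x^*)$. In these coordinates $f$ becomes a function $F(u)$ with $\nabla F(0)=0$ and $\nabla^2F(0)=I_d$.

Let $|\Phi|_2$ denote the $C^2$ norm on the unit ball. By the implicit function theorem there are $b_0>0$ and a ball $U$ about $0$, of radius at most $1/2$, such that the following hold whenever $|\Phi|_2\le2b_0$:

- $\|\nabla^2(F+\Phi)-I_d\|\le1/20$ on $U$;
- $\nabla(F+\Phi)$ has a unique zero $u(\Phi)$ in $U$;
- the corresponding point $x(\Phi)$ is a regular solution of the perturbed problem, with $d$ degrees of freedom.

We take $\Phi=\sum_i\xi_i\phi_i$, where the $\xi_i$ are independent standard normal variables. Let $\chi$ be a smooth function equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. Two families $\{\phi_i\}$ are used.

**(S)** The functions $a_\nu\chi(u/2)\cos(\nu^Tu)$ and $a_\nu\chi(u/2)\sin(\nu^Tu)$, $\nu\in\mathbb Z^d$, where $a_\nu=(2+\|\nu\|)^{-3-d/2}[\ln(2+\|\nu\|)]^{-2}$.

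**(A)** The monomials $u^\alpha/\sqrt{\alpha!}$.

Almost surely $\Phi$ is $C^3$ in case (S) and entire in case (A) (Proposition A2). The event $\Omega=\{|\Phi|_2\le b_0\}$ has positive probability, since a centred Gaussian measure on a separable Banach space charges every ball about the origin [16].

If $\psi=\sum_i\zeta_i\phi_i$, we write $\|\psi\|_*$ for the least $\ell^2$ norm of such a sequence $\zeta$. From now on, $C$ denotes constants independent of $k$, of the evaluation points, and of the parameter $A$ below.

Fix a method and a starting point. The method may know the unperturbed problem completely. In this section $y_k\in R^d$ denotes the $u$-coordinate of the $k$th evaluation point. That evaluation reveals only $\Phi(y_k)$ and $\nabla\Phi(y_k)$. For $t>1$ and $A\ge1$, put

$$\varepsilon_k=\exp(-At^k)\quad\text{for all integers }k.$$

A *gauge* is a Borel rule which assigns to each list $y_1,\dots,y_k$ a nonnegative function $N_k$ on $R^d$, with Lipschitz constant $1$ and $N_k(y_k)=0$. In particular $\|u-y_k\|\ge N_k(u)$. We shall bound the probability that $u(\Phi)$ belongs to

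$$D_k\triangleq\{v\in U\mid N_j(v)\ge\varepsilon_j\ \text{ for }1\le j\le k,\quad N_{k+1}(v)<\varepsilon_{k+1}\}.$$

**Proposition 2**

Suppose there are a gauge and a number $\alpha>0$ with the following property. For all large $A$, all $k\ge0$, all $y_1,\dots,y_{k+1}$ and all $v\in D_k$, there are a smooth function $\psi$ and a unit vector $w$ such that

(i) $\psi(y_j)=0$ and $\nabla\psi(y_j)=0$ for $j\le k$;

(ii) $\|\nabla\psi(v)-w\|\le1/20$ and $\varepsilon_{k+1}\|\psi\|_*\le\varepsilon_k^\alpha$;

(iii) $N_{k+1}(u)+N_{k+1}(u-sw)\ge s/2$ for all $u$ and all $s>0$.

Then, almost surely on $\Omega$, there is an $A$ such that

$$\|\Gamma(\bar x_k-x(\Phi))\|\ge\exp(-At^{k+1})\quad\text{for all }k.$$

*Proof*

(a) Condition on the seed and on $\Phi(y_j),\nabla\Phi(y_j)$, $j\le k$. This fixes $y_1,\dots,y_{k+1}$. Each observation is a linear functional of $\xi$ determined by the preceding observations. By induction, the conditional law of $\xi$ is a translate of the standard Gaussian law projected orthogonally to these functionals. Write $\Pr$ for this law.

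Suppose $\psi$ satisfies (i) and $\|s\psi\|_*\le1/K\le1$. By the Cameron-Martin formula [16], for every event $\mathcal E$,

$$\Pr(\mathcal E+s\psi)=\int_{\mathcal E}\exp\big(-X-\tfrac12\|s\psi\|_*^2\big)\,d\Pr,$$

where $X$ is a centred normal variable of variance $\|s\psi\|_*^2$. The integrand is at least $e^{-1}$ unless $X>1/2$. Hence

$$\Pr(\mathcal E)\le e\Pr(\mathcal E+s\psi)+e^{-K^2/8}.\tag{5.2}$$

(b) Let $K=\lceil At^k\rceil$, and partition $R^d$ into cubes of side $K\varepsilon_{k+1}$. For each cube $Q$ which meets $D_k$, choose $v\in Q\cap D_k$ and the corresponding $\psi$ and $w$. Put

$$\mathcal E_Q=\{\Phi\in\Omega\mid u(\Phi)\in Q\cap D_k\}.$$

We have $|\psi|_2\le C\|\psi\|_*$ by Proposition A2. Also $K^2\varepsilon_k^\alpha\to0$ as $A\to\infty$, uniformly in $k$. For large $A$ and $0<s\le10K\varepsilon_{k+1}$, (ii) therefore gives

$$\|s\psi\|_*\le1/K,\qquad|s\psi|_2\le b_0,\qquad\|\nabla\psi-w\|\le1/10\ \text{ on }Q\cap U.$$

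(c) Let $\Phi\in\mathcal E_Q$, $u=u(\Phi)$ and $u'=u(\Phi+s\psi)$. Then $\bar H(u'-u)=-s\nabla\psi(u)$, where $\bar H$ is an average of Hessians of $F+\Phi+s\psi$ on $U$. Hence

$$\|u'-(u-sw)\|\le s/4.\tag{5.3}$$

If $s\ge10\varepsilon_{k+1}$, then (iii) and (5.3) give

$$N_{k+1}(u')\ge s/4-N_{k+1}(u)>\varepsilon_{k+1},$$

so $\Phi+s\psi\notin\mathcal E_Q$. The $K$ sets $\mathcal E_Q+10i\varepsilon_{k+1}\psi$, $1\le i\le K$, are therefore disjoint.

By (5.3), all these sets lie in the event $\mathcal F_Q$ that $|\Phi|_2\le2b_0$ and $u(\Phi)$ is within $13K\varepsilon_{k+1}$ of $Q$. From (5.2),

$$\Pr(\mathcal E_Q)\le(e/K)\Pr(\mathcal F_Q)+e^{-K^2/8}.$$

(d) Each $\Phi$ belongs to at most $28^d$ of the events $\mathcal F_Q$, and at most $Ce^{dtK}$ cubes meet $U$. Summing over the cubes and removing the conditioning gives

$$\operatorname{Prob}\{\Phi\in\Omega,\ u(\Phi)\in D_k\}\le C/(At^k).\tag{5.4}$$

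The only fact used about $y_{k+1}$ was that the conditioning fixes it. Thus (5.4) also holds with $\Gamma(\bar x_k-x^*)$ in its place.

Sum both bounds over $k$. On $\Omega$, outside an event of probability $C/A$, induction gives $N_j(u(\Phi))\ge\varepsilon_j$ for all $j$. The second bound then gives $\|\Gamma(\bar x_k-x(\Phi))\|\ge\varepsilon_{k+1}$ for all $k$. Let $A\to\infty$. □

We now verify the hypothesis in three cases. For $k\ge1$, let $\ell_k$ be an affine function with unit gradient which vanishes at all $y_j$ with $k-d<j\le k$. It can be chosen measurably by orthogonalization. Put $\ell_k\equiv1$ for $k\le0$. The gauge $N_k=|\ell_k|$ satisfies (iii) with $w=\nabla\ell_{k+1}$.

**Proposition 3**

In case (S), the hypothesis of Proposition 2 holds for every $t>\tau_{d-1}$. If $d=1$, it holds for every $t>\tau_1$.

*Proof*

Use $N_k=|\ell_k|$. Given $v\in D_k$, put $b=\varepsilon_{k+1-d}/2$ and

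$$\psi(u)=\ell_{k+1}(u)\,\frac{\ell_k(u)}{\ell_k(v)}\,\chi\Big(\frac{u-v}{b}\Big).$$

If $k+2-d\le j\le k$, both affine factors vanish at $y_j$. If $j\le k+1-d$, then $\|y_j-v\|\ge\varepsilon_j\ge2b$, so $y_j$ lies outside the support. This proves (i). Also $\|\nabla\psi(v)-w\|\le\varepsilon_{k+1}/\varepsilon_k$, which is small for large $A$.

Since $|\ell_{k+1}(v)|<\varepsilon_k\le2b$, every derivative of fixed order of $z\mapsto\psi(v+bz)$ is bounded by $Cb^2/\varepsilon_k$. For any fixed $\delta\in(0,1)$, Proposition A2 gives

$$\|\psi\|_*\le Cb^{-1-\delta}/\varepsilon_k.\tag{5.5}$$

Hence

$$\varepsilon_{k+1}\|\psi\|_*\le C\varepsilon_k^{\,t-1-(1+\delta)t^{1-d}}.$$

The exponent is positive for small $\delta$, because $t^{d-1}(t-1)>1$. This proves (ii).

If $d=1$, take $b=\varepsilon_{k-1}/2$ and $w=1$. If $k=0$ or $|v-y_k|\ge b$, use $\psi=(u-v)\chi((u-v)/b)$. Otherwise use

$$\psi=\frac{(u-y_k)^2}{2(v-y_k)}\,\chi\Big(\frac{u-v}{b}\Big).$$

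In both cases (i) and (5.5) hold, and $\psi'(v)=1$. The exponent is now $t-1-(1+\delta)/t$, which is positive for $t>\tau_1$ and small $\delta$. □

Analytic functions cannot be cut off. We use the earlier hyperplanes in place of the cut-off. Let $\sigma_d>1$ solve $t^{d-1}(t-1)=2$.

**Proposition 4**

In case (A), the hypothesis of Proposition 2 holds for every $t>\sigma_d$.

*Proof*

Use $N_k=|\ell_k|$ and

$$\psi=\ell_{k+1}\prod_{i\ge1}\frac{\ell_{k+1-id}}{\ell_{k+1-id}(v)}\ \prod_{i\ge0}\frac{\ell_{k-id}}{\ell_{k-id}(v)}.$$

Each $y_j$ with $j\le k$ is a zero of two factors, so (i) holds. Also $\|\nabla\psi(v)-w\|\le2k\varepsilon_{k+1}/\varepsilon_k$, which is uniformly small for large $A$.

The absolute values of the coefficients of $\ell_j/\ell_j(v)$ sum to at most $C/\varepsilon_j$. Those of $\ell_{k+1}$ sum to at most $C$. By Proposition A2,

$$\varepsilon_{k+1}\|\psi\|_*\le[C(k+1)]^{2k+1}\varepsilon_k^\beta,\qquad\beta=t-1-\frac{t+1}{t^d-1}.$$

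The inequality $\beta>0$ is equivalent to $t^{d-1}(t-1)>2$. For large $A$ the first factor is at most $\varepsilon_k^{-\beta/2}$ for all $k$, and (ii) follows. □

The factor $2$ in the equation for $\sigma_d$ arises because two extra factors are spent on the points of age about $d$. One of them can be saved by making the leading quadric vanish at those points.

**Proposition 5**

In case (A), if $d\ge49$, the hypothesis of Proposition 2 holds for $t=\tau_{d-\lceil7\sqrt d\rceil}$.

*Proof*

Put $m=d-\lceil7\sqrt d\rceil+2$ and $l=\lceil\sqrt{2d}\rceil+2$. Then $2\le m\le d$ and

$$d-m+1\ge4\sqrt{2d}+5\ge\frac{4m}{l-2}+2l-1.\tag{5.6}$$

(a) *The gauge.* Let $M_k$ be the affine hull of the $y_j$ with $k-m<j\le k$. Let $W_k$ be the orthogonal complement of its direction space, so that $\dim W_k\ge d-m+1$. Let $\mathcal Q_k$ be the space of symmetric matrices $E$ with range in $W_k$ such that

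$$(y_j-y_k)^TE(y_j-y_k)=0\qquad(k-2m<j\le k-m,\ \ j\ge1).$$

Give $\mathcal Q_k$ the Frobenius norm. Define $N_k(u)$ to be the $l$th largest singular value of the linear map $E\mapsto E(u-y_k)$ on $\mathcal Q_k$. This function has Lipschitz constant $1$ and vanishes on $M_k$, so it is a gauge.

(b) *The direction.* Let $v\in D_k$ and $k\ge1$. Since $N_k(v)\ge\varepsilon_k$, there is an $l$-dimensional subspace of $W_k$ in which every unit vector has the form

$$w=E(v-y_k),\qquad E\in\mathcal Q_k,\qquad\|E\|_F\le1/\varepsilon_k.\tag{5.7}$$

Let $V$ consist of the vectors in this subspace which are orthogonal to $v-y_k$ and to $y_{k+1}-y_k$. Then $\dim V\ge l-2$ and $V\subset W_{k+1}$. For $k=0$ take $V=W_1=R^d$.

Let $G_1,G_2,\dots$ be an orthonormal basis of the orthogonal complement of $\mathcal Q_{k+1}$ among the symmetric matrices on $W_{k+1}$. There are at most $m$ of them. Averaging over an orthonormal basis of $V$ produces a unit vector $w\in V$ with

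$$\sum_i\|G_iw\|^2\le m/(l-2).$$

The map $S:\mathcal Q_{k+1}\to W_{k+1}$ given by $S(G)=Gw$ satisfies

$$SS^T=\tfrac12(\mathrm{Id}+ww^T)-\sum_i(G_iw)(G_iw)^T.$$

The subtracted matrix is positive semidefinite and has at most $4m/(l-2)$ eigenvalues above $1/4$. By (5.6), $S$ has at least $2l-1$ singular values not less than $1/2$.

The maps which define $N_{k+1}(u)$ and $N_{k+1}(u-sw)$ differ by $sS$. By Weyl's inequality, the $(2l-1)$th singular value of a difference is at most the sum of the two $l$th singular values. This proves (iii).

(c) *The perturbation.* With $E$ as in (5.7), let $q(u)=\frac12(u-y_k)^TE(u-y_k)$. For $k=0$ let $q(u)=w^T(u-v)$. In either case $q(v)=0$ and $\nabla q(v)=w$.

For $1\le j\le k$ we have $\operatorname{dist}(v,M_j)\ge N_j(v)\ge\varepsilon_j$. Hence there is an affine function $\lambda_j$ which vanishes on $M_j$, with $\lambda_j(v)=1$ and $\|\nabla\lambda_j\|\le1/\varepsilon_j$. Put $\lambda_j\equiv1$ for $j\le0$, and define

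$$\psi=q\,\lambda_{k-m}\prod_{i\ge2}\lambda_{k-im}^2 .$$

The latest $m$ points are double zeros of $q$. The preceding $m$ are zeros of both $q$ and $\lambda_{k-m}$. Every older point is a zero of a squared factor. Thus (i) holds, and $\nabla\psi(v)=w$.

Expansion about $v$ shows that the absolute values of the coefficients of $q$ sum to at most $C/\varepsilon_k$. With $a=t^{-m}$, Proposition A2 gives

$$\varepsilon_{k+1}\|\psi\|_*\le[C(k+1)]^{2k+3}\varepsilon_k^\beta,\qquad\beta=t-1-\frac{a(1+a)}{1-a}.$$

Since $t=\tau_{m-2}$, we have $t-1=t^2a$. Hence $\beta>0$ is equivalent to $a(t^2+1)<t^2-1$, which reduces to $t^3>1$. Condition (ii) follows as in Proposition 4. □

Propositions 2 to 5, applied along a decreasing sequence of values of $t$ where necessary, give the main result.

**Theorem 3**

Let a $C^3$ problem have a regular solution with $d\ge1$ degrees of freedom, and perturb its objective as in (5.1). For every method and every starting point, almost surely on $\Omega$,

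$$\limsup_{k\to\infty}\Big(\ln^+\frac1{\|\bar x_k-x(\Phi)\|}\Big)^{1/k}\le t^*,$$

where:

(i) in case (S), $t^*=\tau_{d-1}$, and one may take $t^*=\tau_1$ if $d=1$;

(ii) in case (A), $t^*=\sigma_d$, and one may also take $t^*=\tau_{d-\lceil7\sqrt d\rceil}$ if $d\ge49$. □

**Corollary**

The bounds (1.1) hold for all $d\ge1$, and $\rho(1,C^3)=\tau_1$. For every admissible $r$,

$$\tau_r\le\rho(d,C^4)\le\rho(d,\text{analytic})\le\sigma_d .$$

The bounds (1.2) hold for all large $d$. For each of the three classes,

$$\rho(d,\mathcal C)=1+\frac{\ln d-\ln\ln d+o(1)}{d}\qquad(d\to\infty).\tag{5.8}$$

*Proof*

The lower bounds follow from Theorem 1.

For the upper bounds, apply Theorem 3 to an analytic problem, such as the minimization of $\frac12\|x\|^2$ on $R^d$, and to all rational starting points. By Fubini's theorem there is a $\Phi\in\Omega$ for which the conclusion holds from every rational starting point, almost surely in the seed. Every neighbourhood of $x(\Phi)$ contains such a point.

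Finally, $x=r\ln\tau_r$ satisfies $xe^x=r(1+o(1))$, so $x=\ln r-\ln\ln r+o(1)$. For $r=d-\lfloor\sqrt{d/\ln d}\rfloor$ this gives $(J+1-r)\ln\tau_r\to1/2<\ln2$. That value of $r$ is therefore admissible for large $d$, which completes (1.2). The same expansion gives (5.8). □

## 6. CONCLUSION

Near a regular solution with $d$ degrees of freedom, the best first derivative methods need asymptotically $(1+o(1))\,d/\log_2d$ evaluations to double the number of correct digits, where $o(1)$ refers to large $d$. This holds for $C^3$, $C^4$ and analytic data. The bound is attained without any dependence on the number of variables or constraints, and no method improves on it for more than a null set of the perturbed problems of §5.

Smoothness does affect the exact order. For $d\ge12$ the value $r=d-2$ is admissible, so $\rho(d,C^4)\ge\tau_{d-2}>\tau_{d-1}\ge\rho(d,C^3)$.

Two gaps remain. We have not found the exact value of $\rho(d,C^3)$ for $d\ge2$. In (1.2), the two corrections to $d$ differ by a factor of order $\sqrt{\ln d}$.

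The results count evaluations in exact arithmetic. The weights in (2.4) become very unequal, and a practical version of the algorithm would need a numerically safer formulation. Problems with known structure, such as polynomial data of known degree, can be solved with fewer evaluations than Theorem 3 allows for typical problems.

## APPENDIX

**Proposition A1**

For $1\le r\le d$ there is a $J$-periodic sequence of unit vectors which satisfies (2.3).

*Proof*

The $J$-tuples for which the implication in (2.3) fails form an algebraic subset of $(R^d)^J$. This subset is proper. Indeed, the implication holds for the coordinate vectors $e^1,\dots,e^r$ followed by the vectors $e^i+e^j$, $r<i\le j\le d$.

A finite union of proper algebraic subsets is proper. Hence some tuple of nonzero vectors satisfies the implication in all its cyclic rearrangements. Normalize these vectors and repeat them periodically. □

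**Proposition A2**

(a) Almost surely $\Phi$ is $C^3$ in case (S) and entire in case (A). In both cases $|\psi|_2\le C\|\psi\|_*$.

(b) In case (S), let $\psi(u)=\Psi((u-v)/b)$, where $\Psi$ is smooth and supported in the unit ball, $\|v\|\le1/2$ and $0<b\le1/2$. For each $\delta\in(0,1)$,

$$\|\psi\|_*\le C_\delta\,b^{-3-\delta}\|\Psi\|_{C^{d+4}}.$$

(c) In case (A), let $[\psi]$ be the sum of the absolute values of the coefficients of a polynomial $\psi$ of degree at most $D$. Then $\|\psi\|_*\le\sqrt{D!}\,[\psi]$, and $[\psi_1\psi_2]\le[\psi_1][\psi_2]$.

*Proof*

(a) In case (S), omit the factor $\chi(u/2)$ and consider the terms with $2^{j-1}\le\|\nu\|<2^j$. Any derivative of order at most three of their sum is a Gaussian trigonometric polynomial of degree at most $2^j$, whose deterministic coefficients have $\ell^2$ norm $O(j^{-2})$.

By the Salem-Zygmund inequality [17, Chapter 6], the expected maximum of such a polynomial is at most $C\sqrt j$ times that norm. Since $\sum j^{-3/2}<\infty$, the series, summed in these blocks, converges in $C^3$ almost surely.

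In case (A), $\sum_\alpha s^{|\alpha|}/\sqrt{\alpha!}$ is finite for every $s>0$. The series therefore almost surely converges absolutely on every complex ball.

In both cases $\sum_i\|D^j\phi_i(u)\|^2$ is locally bounded for $j\le2$. The Cauchy-Schwarz inequality gives $|\psi|_2\le C\|\psi\|_*$. This also shows that the observed functionals have square summable coefficients.

(b) Integration by parts bounds the Fourier coefficients of $\psi$ on $[-\pi,\pi]^d$ by

$$Cb^d(1+b\|\nu\|)^{-d-4}\|\Psi\|_{C^{d+4}}.$$

The support of $\psi$ lies in the unit ball, so multiplying its Fourier series by $\chi(u/2)$ recovers $\psi$ on all of $R^d$. Hence

$$\|\psi\|_*^2\le C_\delta\,b^{2d}\|\Psi\|_{C^{d+4}}^2\sum_\nu\frac{(1+\|\nu\|)^{6+d+2\delta}}{(1+b\|\nu\|)^{2d+8}}\le C_\delta\,b^{-6-2\delta}\|\Psi\|_{C^{d+4}}^2 .$$

(c) If $\psi=\sum\psi_\alpha u^\alpha$, then $\|\psi\|_*^2=\sum\alpha!\,\psi_\alpha^2\le D!\,[\psi]^2$. The product inequality follows by multiplying out. □
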